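\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^\intercal}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Products of constraints that approximate the Gomory closure for packing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P=\{x\in[0,1]^n: Ax\le\one\}$ with $A\in\R^{m\times n}_{\ge0}$, and let $P^{(t)}$ be its $t$-th Gomory closure. Eisenbrand, Fiorini, Rohwedder and Wei (2026) approximate $P^{(t)}$ within $1+\eps$ by a linear extended formulation of size $(mn)^{O(2^t/\eps\cdot\log(1/\eps))}$.

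We lower the exponent to $O(t/\eps+2^t/\eps^{5/6})$, and we prove that linear formulations need exponent $\Omega(t/\eps+2^t\log(1+1/\eps))$. The optimal exponent is therefore $\Theta(2^t)$ for every fixed $\eps$, and $\Theta(t/\eps)$ whenever $\eps\le 64^{-t}$. Semidefinite formulations are known to achieve $O(t/\eps)$ throughout.

Our relaxation linearizes products of the given constraints. We show that it is essentially best possible for all $t$ and $\eps$: any exponent that linear formulations attain for the factor $1+\eps$, it attains for the factor $1+2\eps$, up to an absolute constant.
\end{abstract}

\section{Introduction}

A $0/1$ \emph{packing problem} is an integer program
\[
\max\{w\T x : Ax\le\one,\ x\in\{0,1\}^n\},\qquad A\in\R^{m\times n}_{\ge0}.
\]
Dropping integrality gives the \emph{packing polytope} $P=\{x\in[0,1]^n:Ax\le\one\}$. We write $X(P)$ for the set of its integer points and $P_I$ for their convex hull.

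\emph{Cutting planes} move $P$ towards $P_I$. If $c$ is integral and $c\T x\le\delta$ holds on $P$, then the Gomory cut $c\T x\le\lfloor\delta\rfloor$ holds on $P_I$~\cite{Gom58}. Adding all these cuts gives the \emph{Gomory closure} $P'$, and doing so $t$ times gives $P^{(t)}$~\cite{Chv73}. Since optimization over $P'$ is NP-hard for packing polytopes~\cite{EFRW26}, one looks for tractable substitutes.

An \emph{$\alpha$-approximation} of $P^{(t)}$ is a convex set $Q$ with $P_I\subseteq Q\subseteq\alpha P^{(t)}$. The \emph{extension complexity} $\xc(Q)$ is the least $k$ such that $Q$ is an affine image of an affine slice of $\R^k_{\ge0}$.

Mastrolilli~\cite{Mas20} obtained a $(1+\eps)$-approximation of $P^{(t)}$ from a semidefinite program of size $(mn)^{O(t/\eps)}$. Eisenbrand, Fiorini, Rohwedder and Wei~\cite[Theorem~1]{EFRW26} found a polyhedral one, with extension complexity
\begin{equation}\label{eq:old}
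(mn)^{O(2^t/\eps\cdot\log(1/\eps))}.
\end{equation}
They noted that Sinha's lower bound for matching~\cite{Sin18} forces an exponent of $\Omega(1/\eps)$. To our knowledge these are the best bounds for fixed $t$ and $\eps$. They leave open whether the logarithm is needed, even for $t=1$, and whether the exponent has to grow with $t$.

\paragraph*{Our contributions.} Our \emph{main result} improves on~\eqref{eq:old}.

\begin{theorem}\label{thm:upper}
Let $P$ be a packing polytope with $m$ rows and $n$ variables, let $t\in\Z_{\ge1}$ and $\eps\in(0,1)$. Then $P^{(t)}$ has a polyhedral $(1+\eps)$-approximation $Q$ with
\[
\xc(Q)\le(\xc(P)+1)^{d}\,(n+1)^{\lceil 8t/\eps\rceil},\qquad
d\le\min\bigl\{95\cdot 2^t\eps^{-5/6},\ \lceil5\ln(1+2/\eps)\rceil^t\bigr\}.
\]
In particular, $\xc(Q)\le(mn)^{O(t/\eps+2^t/\eps^{5/6})}$.
\end{theorem}

For the first closure the size is $m^{O(\log(2/\eps))}n^{O(1/\eps)}$. For $\eps\le64^{-t}$ it is $(mn)^{O(t/\eps)}$, which matches the semidefinite bound. The size remains polynomial if $P$ has exponentially many rows but polynomial extension complexity. For rational $A$, a formulation meeting the last bound of the theorem can be written down in time polynomial in that bound and in the encoding length of $A$.

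\paragraph*{On further improvements.} Let $E(t,\eps)$ be the \emph{optimal exponent}: the infimum of all $E$ such that, for every packing polytope $P$, some $(1+\eps)$-approximation of $P^{(t)}$ has extension complexity at most $C(mn)^E$. Here $C$ may depend on $t$, $\eps$ and $E$.

\begin{theorem}\label{thm:lower}
For all $t\in\Z_{\ge1}$ and $\eps\in(0,1)$ we have $E(t,\eps)=\Omega\bigl(t/\eps+2^t\log(1+1/\eps)\bigr)$, with an absolute implied constant.
\end{theorem}

Thus Theorem~\ref{thm:upper} is tight in each parameter when the other is fixed, and $E(t,\eps)=\Theta(t/\eps)$ for $\eps\le64^{-t}$. For fixed $\eps$, the exponent must be exponential in $t$ for linear programs, while it is $O(t)$ for semidefinite ones. We do not close the gap between $\log(1+1/\eps)$ and $\eps^{-5/6}$ in the second term. Theorem~\ref{thm:char} reduces that question to the analysis of one explicit relaxation.

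\paragraph*{Characterization of the optimal exponent.} Write $x^I=\prod_{j\in I}x_j$. Let $C_d(P)$ be the convex cone of functions on $X(P)$ generated by the products
\begin{equation}\label{eq:gen}
x^I\,\sigma_1(x)\cdots\sigma_r(x),\qquad I\subseteq[n],\quad 0\le r\le d,
\end{equation}
where each $\sigma_i$ is affine and nonnegative on $P$. The \emph{degree} $d$ counts only the factors $\sigma_i$. Define
\[
Q_d(P)=\bigl\{(L(x_1),\dots,L(x_n)) : L\colon\R^{X(P)}\to\R\text{ linear},\ L(1)=1,\ L\ge0\text{ on }C_d(P)\bigr\}.
\]
Define $Q_{d,\ell}(P)$ in the same way, using only the products with $|I|\le\ell$. Both sets contain $P_I$, since $L$ may be evaluation at an integer point. Let $D(t,\eps)$ be the least integer $d\ge1$ such that $Q_d(P)\subseteq(1+\eps)P^{(t)}$ for every packing polytope $P$. Note that $D(0,\eps)=1$.

\begin{theorem}\label{thm:char}
Let $t\in\Z_{\ge1}$ and $\eps\in(0,1)$.
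\begin{enumerate}[(i)]
\item If $d\ge D(t,\eps)$ and $\ell\ge4t/\eps$, then $Q_{d,\ell}(P)$ is a $(1+2\eps)$-approximation of $P^{(t)}$ for every packing polytope $P$.
\item $D(t,\eps)\le109\,E(t,\eps)$.
\end{enumerate}
\end{theorem}

The set $Q_{d,\ell}(P)$ is described by a linear program of size $(mn)^{O(d+\ell)}$. By Theorems~\ref{thm:lower} and~\ref{thm:char}, it achieves the factor $1+2\eps$ with $d+\ell=O(E(t,\eps))$.

\paragraph*{Communication complexity.} The lower bounds adapt several ideas from this area. We use a variant of the pointer function of G\"o\"os, Pitassi and Watson~\cite{GPW18} in which one symbol names a whole certificate, much like a cheat sheet~\cite{ABK16}. Adding extra zeros so that short certificates are overcounted is an idea from G\"o\"os, Jayram, Pitassi and Watson~\cite{GJPW18}. We pass to extended formulations by a large-gadget version of the lifting theorems of~\cite{GLMWZ16,KMR17}, which we prove in the form we need. Our contribution here is an encoding of an arbitrary packing polytope that preserves both the number of rounds and the accuracy, and that uses few rows.

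\paragraph*{Other related work.} Products of linear constraints appear in Handelman's theorem~\cite{Han88} and in the reformulation-linearization technique of Sherali and Adams~\cite{SA99}. Theorem~\ref{thm:char} is analogous to the result of Chan, Lee, Raghavendra and Steurer~\cite{CLRS16} that the Sherali--Adams hierarchy is as strong as any polynomial-size linear program for constraint satisfaction. Closures of covering problems are approximated in~\cite{BZ06,Mas20,FHW21}. Recently, Pabbaraju~\cite{Pab26} proved an optimal bound for clique versus independent set, and Pelleriti and Pokutta~\cite{PP26} derived exponential bounds for approximating stable set polytopes from parity constraints. These two results place no bound on the rank of the inequalities involved.

\subsubsection*{Warm up: The first closure.}

We first bound $D(1,\eps)$. The two lemmas used for this also drive the general case. From now on a packing polytope may carry extra equations $x_j=0$; deleting such coordinates changes nothing. We use two standard facts.
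\begin{enumerate}
\item[(G1)] If an affine map with integer coefficients sends a polytope $K_1$ into a polytope $K_2$, then it sends $K_1^{(t)}$ into $K_2^{(t)}$.
\item[(G2)] Call $(c,w)\in\Z^n_{\ge0}\times\Z_{\ge0}$ a \emph{$t$-cut} of $P$ if $c\T x<w+1$ on $P^{(t-1)}$. Then $P^{(t)}$ consists of the $x\ge\zero$ that satisfy $c\T x\le w$ for all $t$-cuts.
\end{enumerate}
The first holds because cuts pull back to cuts. The second follows by induction. As $P^{(t-1)}$ is downward monotone, negative coefficients can be replaced by zero. Moreover, a valid inequality $c\T x\le\delta$ with $c\ge\zero$ is, after scaling, the limit of the cuts $\lfloor Mc\rfloor\T x\le\lfloor M\delta\rfloor$ as $M\to\infty$.

By Farkas' lemma, the $\sigma_i$ in~\eqref{eq:gen} may be taken to be slacks of defining inequalities of $P$. So $C_d(P)$ is finitely generated. By Farkas' lemma again,
\[
c\T x\le\beta\text{ is valid for }Q_d(P)\iff\beta-c\T x\in C_d(P).
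\]
Clearly $C_{d_1}(P)\cdot C_{d_2}(P)\subseteq C_{d_1+d_2}(P)$. We abbreviate $s=c\T x$. If $c\ge\zero$ and $s\le0$ on $X(P)$, then $s$ vanishes on $X(P)$ and hence on $Q_d(P)$. This starts every induction on $w$ below.

If $e_j\in P$, the \emph{contraction} $P/j=\{x\ge\zero:x+e_j\in P\}$ is a packing polytope. By (G1), a $t$-cut $(c,w)$ of $P$ gives the $t$-cut $(c,w-c_j)$ of $P/j$. For every function $\phi$ on $X(P)$,
\begin{equation}\label{eq:contract}
x_j\,\phi(x)\in C_d(P)\iff\phi(x+e_j)\in C_d(P/j).
\end{equation}
From left to right, substitute $x+e_j$ into each generator. From right to left, discard the generators with $j\in I$, which vanish, and multiply the others by $x_j$. Then replace each $\sigma_i$ by $\sigma_i(x-e_j)+M(1-x_j)$, which for large $M$ is nonnegative at all vertices of $P$.

The semidefinite arguments of~\cite{LS91,Mas20} rely on the square of the slack. We replace that square by a product of two weaker bounds. Write $z_+=\max\{z,0\}$.

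\begin{lemma}\label{lem:step}
Let $c\in\Z^n_{\ge0}$, $w\ge1$, $\eta>0$, $a=(1+\eta)w$ and $d\ge d_1+d_2$. Then $s\le a$ is valid for $Q_d(P)$ provided that
\begin{enumerate}[(i)]
\item $s\le(1+\eta)(w-c_j)$ is valid for $Q_d(P/j)$ whenever $c_j\ge1$ and $e_j\in P$,
\item $s\le\beta_i$ is valid for $Q_{d_i}(P)$ for $i=1,2$, and
\item $(\beta_1-a)_+(\beta_2-a)_+\le\eta a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\beta_1,\beta_2>a$. For $j$ as in (i),
\[
a-\eta-c\T(x+e_j)=\bigl[(1+\eta)(w-c_j)-c\T x\bigr]+\eta(c_j-1)\in C_d(P/j).
\]
So $x_j(a-\eta-s)\in C_d(P)$ by~\eqref{eq:contract}. If $e_j\notin P$, then $x_j$ vanishes on $X(P)$. Summing with weights $c_j$ gives $s(a-\eta-s)\in C_d(P)$. Now
\[
(\beta_1+\beta_2-a+\eta)(a-s)=(\beta_1-s)(\beta_2-s)+s(a-\eta-s)+\bigl[\eta a-(\beta_1-a)(\beta_2-a)\bigr].
\]
The three terms on the right lie in $C_d(P)$, and the first factor on the left is positive.
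\end{proof}

Repeating this step reduces the error geometrically. The rate depends on the additive gap $g$, and not on the right-hand side $w$.

\begin{lemma}\label{lem:amplify}
Let $c\in\Z^n_{\ge0}$, $w\in\Z_{\ge0}$ and $g,\eta>0$. Suppose that $s\le w$ on $X(P)$ and that $s\le w+g$ is valid for $Q_d(P)$. If $r$ is an integer with $(1+1/g)^r\ge1+1/\eta$, then $s\le(1+\eta)w$ is valid for $Q_{rd}(P)$. In particular, $r\ge(g+1)\ln(1+1/\eta)$ suffices.
\end{lemma}

\begin{proof}
Define $\eta_r$ by $1+1/\eta_r=(1+1/g)^r$, so that $g=\eta_1>\eta_2>\cdots$. Clearing denominators in $1+1/\eta_r=(1+1/g)(1+1/\eta_{r-1})$ gives
\[
(g-\eta_r)(\eta_{r-1}-\eta_r)=\eta_r(1+\eta_r).
\]
We prove the claim with $\eta=\eta_r$ by induction on $r+w$, for all $P$ at once. The cases $w=0$ and $r=1$ are immediate. Otherwise apply Lemma~\ref{lem:step} with $\beta_1=w+g$ in degree $d$ and $\beta_2=(1+\eta_{r-1})w$ in degree $(r-1)d$. By~\eqref{eq:contract}, the hypotheses pass to $P/j$ with $w-c_j$ in place of $w$, so (i) holds by induction. The product in (iii) is at most $(g-\eta_r)(\eta_{r-1}-\eta_r)w=\eta_ra$. The last statement follows from $\ln(1+1/g)\ge1/(g+1)$.
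\end{proof}

A $1$-cut satisfies the hypotheses with $g=d=1$. This proves the following.

\begin{proposition}
For every $\eps>0$ we have $D(1,\eps)\le\lceil\log_2(1+1/\eps)\rceil$.
\end{proposition}

\section{Approximate Gomory closures from products of constraints}

In this section we prove Theorem~\ref{thm:upper} and Theorem~\ref{thm:char}(i). We begin by showing that cuts with a large right-hand side at most double the degree, with no loss in accuracy.

\begin{lemma}\label{lem:large}
Let $t\ge1$, $\eta>0$ and $d\ge2D(t-1,\eta)$. Suppose that $s\le(1+\eta)w$ is valid for $Q_d(P)$ for every $P$ and every $t$-cut with $1\le w<1+1/\eta$. Then $D(t,\eta)\le d$.
\end{lemma}

\begin{proof}
By (G2) it suffices to extend the hypothesis to $w\ge1+1/\eta$. We use induction on $w$, which supplies condition (i) of Lemma~\ref{lem:step}. Take $\beta_1=\beta_2=(1+\eta)(w+1)$, each in degree $D(t-1,\eta)$. Condition (iii) reads $(1+\eta)^2\le\eta(1+\eta)w$, which holds.
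\end{proof}

\begin{lemma}\label{lem:degree}
For $t\ge0$ and $\eta\in(0,1]$, the number $D(t,\eta)$ is at most each of
\[
\text{(a) } 2^t\lceil(1+1/\eta)\ln(1+1/\eta)\rceil,\qquad
\text{(b) } \lceil5\ln(1+1/\eta)\rceil^t,\qquad
\text{(c) } 53\cdot2^t\eta^{-5/6}.
\]
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being clear. Each bound at least doubles when $t$ increases by one. By Lemma~\ref{lem:large}, we only need to treat $t$-cuts with $1\le w<1+1/\eta$.

(a) As in~\cite[Lemma~7]{EFRW26}, we have $Q_1(P)\subseteq2^tP^{(t)}$. This follows by induction from (G2), because $w+1\le2w$ for $w\ge1$. Apply Lemma~\ref{lem:amplify} with $d=1$ and $g=(2^t-1)w$, noting that $g+1\le2^t(1+1/\eta)$.

(b) Apply Lemma~\ref{lem:amplify} with $d=D(t-1,\eta)$ and $g=1+\eta(w+1)\le4$.

(c) For $\eta\ge1/17$ this follows from (a), since $\lceil18\ln18\rceil=53$. For $\eta<1/17$ we claim that
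\begin{equation}\label{eq:rec}
D(t,\eta)\le\max\bigl\{2D(t-1,\eta),\ D(t-1,4\eta)+D(t,1.24\eta)\bigr\}.
\end{equation}
Use induction on $w$ and Lemma~\ref{lem:step}, with $\beta_1=(1+4\eta)(w+1)$ in degree $D(t-1,4\eta)$ and $\beta_2=(1+1.24\eta)w$ in degree $D(t,1.24\eta)$. Since $\eta w<1+\eta$,
\[
(\beta_1-a)(\beta_2-a)=(1+4\eta+3\eta w)\cdot0.24\,\eta w\le(0.96+1.68\eta)\,\eta w\le\eta a.
\]
With Lemma~\ref{lem:large}, this proves~\eqref{eq:rec}. Now (c) follows by an inner induction on $\lceil\log_{1.24}(1/\eta)\rceil$, because
\[
\tfrac12\cdot4^{-5/6}+1.24^{-5/6}<0.158+0.837<1.\qedhere
\]
\end{proof}

It remains to restrict the monomials. As in~\cite{Mas20}, we absorb cuts with a large right-hand side into the approximation factor.

\begin{proof}[Proof of Theorem~\ref{thm:char}(i)]
We show by induction on $i\le t$ that
\[
Q_{d,\ell}(P)\subseteq(1+\eps)(1+1/\ell)^iP^{(i)}.
\]
This suffices, as $(1+\eps)e^{\eps/4}\le1+2\eps$. For $i=0$ it holds since $d\ge1$. Let $(c,w)$ be an $i$-cut. If $w\ge\ell$, then $w+1\le(1+1/\ell)w$ and the induction hypothesis gives the required bound on $s$.

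Suppose $w<\ell$. Let $\pi$ set all coordinates outside $\supp(c)$ to zero. Then $\pi(P)\subseteq P$ is a packing polytope, and $s\le w$ holds on its $t$-th closure. Hence $(1+\eps)w-s\in C_d(\pi(P))$. Only monomials with $I\subseteq\supp(c)$ and $|I|\le w$ are nonzero on $X(\pi(P))$, so only these are needed. Compose the representation with $\pi$. This leaves $s$ and these monomials unchanged, and each $\sigma\circ\pi$ is nonnegative on $P$. Thus $s\le(1+\eps)w$ is valid for $Q_{d,\ell}(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d=D(t,\eps/2)$ and $\ell=\lceil8t/\eps\rceil$. Lemma~\ref{lem:degree} gives the stated bounds on $d$, since $53\cdot2^{5/6}<95$. By Theorem~\ref{thm:char}(i), $Q_{d,\ell}(P)$ is a $(1+\eps)$-approximation of $P^{(t)}$.

Take an extended formulation of $P$ of size $k=\xc(P)$, and choose a lift $y(x)\in\R^k_{\ge0}$ of each $x\in X(P)$. By Farkas' lemma, an affine function that is nonnegative on $P$ agrees on $X(P)$ with a nonnegative combination of $1,y_1,\dots,y_k$. Let $Q$ consist of the points $(L(x_1),\dots,L(x_n))$ for which $L(1)=1$ and
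\[
L(x^Iy_{i_1}\cdots y_{i_r})\ge0\qquad(|I|\le\ell,\ r\le d).
\]
Then $P_I\subseteq Q\subseteq Q_{d,\ell}(P)$, and there are at most $(k+1)^d(n+1)^\ell$ inequalities. Finally, $k\le m+2n$.
\end{proof}

For an explicit linear program, let $y$ be the $m+2n$ slacks of $P$ and expand the products using $x_j^2=x_j$. The monomials $x^I$ with $I$ feasible form a basis of $\R^{X(P)}$, and the others vanish. So one variable $L(x^I)$ for each feasible $I$ with $|I|\le d+\ell$ suffices.

\section{Size lower bounds from degree lower bounds}

In this section we prove Theorem~\ref{thm:char}(ii). We use the following form of Yannakakis' factorization theorem~\cite{BFPS15}. Consider a matrix with entries $\alpha\delta-c\T x$, whose rows are indexed by valid inequalities $c\T x\le\delta$ for $P^{(t)}$ and whose columns are indexed by points of $X(P)$. Its nonnegative rank is at most $\xc(Q)+1$ for every $\alpha$-approximation $Q$ of $P^{(t)}$.

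Fix a prime $q$ and a finite set $\Gamma$. Let $V=\F_q^h$ and $N=|V|$. For $u,y\in V^\Gamma$ put
\[
G(u,y)=(\langle u_i,y_i\rangle)_{i\in\Gamma}\in\F_q^\Gamma.
\]
Asymptotic notation involving $N$ refers to $h\to\infty$ with everything else fixed. A \emph{subcube} of $\F_q^\Gamma$ is obtained by fixing the values of some coordinates. The next lemma follows the method of~\cite{GLMWZ16,KMR17}.

\begin{lemma}\label{lem:lift}
Let $F\colon\F_q^\Gamma\to\R_{\ge0}$ and $r\ge0$. Suppose that a signed measure $\psi$ on $\F_q^\Gamma$ satisfies $\psi(F):=\sum_z\psi(z)F(z)<0$, and $\psi(Z)\ge0$ for every subcube $Z$ fixing at most $r$ coordinates. Then the matrix $F(G(u,y))$ has nonnegative rank at least $N^{r/3-o(1)}$.
\end{lemma}

\begin{proof}
Let $(u,y)$ be uniform and $\Psi=\psi(G(u,y))$. We first show that, uniformly over all rectangles $\mathcal R\subseteq V^\Gamma\times V^\Gamma$,
\begin{equation}\label{eq:rect}
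\Ex[\Psi\,1_{\mathcal R}]\ge-O(N^{-1/6})\Pr[\mathcal R]-N^{-r/3+o(1)}.
\end{equation}

A \emph{piece} is a nonempty rectangle $U\times Y$ together with a \emph{fixed set} $I\subseteq\Gamma$ such that $u_I$ and $y_I$ are constant on it. A side of the piece is \emph{spread} if, for every nonempty $T\subseteq\Gamma\setminus I$, no value on $T$ is taken by more than an $N^{-2|T|/3}$ fraction of that side.

We partition $\mathcal R$, starting with $I=\emptyset$. While $U$ is nonempty and not spread, choose a violating $T$ and value, and remove from $U$ the set $U'$ of elements taking this value. Split $U'\times Y$ according to $y_T$ into at most $N^{|T|}$ children with fixed set $I\cup T$. Then do the same with the sides exchanged. What is left is empty or spread on both sides, and in the second case we call it \emph{final}. Treat the children recursively.

A removal for $T$ shrinks a side by a factor of $1-N^{-2|T|/3}$ or less, so it happens $O(N^{2|T|/3}\log N)$ times in a piece. A piece thus has $O(N^{5|T|/3}\log N)$ children for each $T$. The recursion has depth at most $|\Gamma|$, so at most $N^{5|I|/3+o(1)}$ pieces have fixed set $I$. Each has probability at most $N^{-2|I|}$. Hence the final pieces with $|I|>r$ have total probability at most $N^{-r/3+o(1)}$.

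On a final piece, $G_I$ is constant. Let $\chi$ be a nontrivial additive character of $\F_q$, and let $\lambda\in\F_q^{\Gamma\setminus I}$ have support $T\ne\emptyset$. The matrix $\chi(\sum_{i\in T}\lambda_i\langle u_i,y_i\rangle)$ on $V^T\times V^T$ has orthogonal rows and operator norm $N^{|T|/2}$. On the piece, $u_T$ and $y_T$ are independent, and their distributions have Euclidean norm at most $N^{-|T|/3}$. So the mean of $\chi(\sum_i\lambda_iG_i)$ has modulus at most $N^{-1/6}$. By Fourier inversion, the distribution of $G$ is within $O(N^{-1/6})$ of uniform on a subcube fixing $I$. If $|I|\le r$, the mean of $\Psi$ on the piece is therefore at least $-O(N^{-1/6})$. This proves~\eqref{eq:rect}.

Now write $F\circ G$ as a sum of $\rho$ nonnegative rank-one matrices. By taking level sets of its two factors, we write each of them as a nonnegative combination of rectangles of total weight at most $\max F$. Summing~\eqref{eq:rect} gives
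\[
\Ex[\Psi\,F(G)]\ge-O(N^{-1/6})-\rho\,N^{-r/3+o(1)}.
\]
The whole space is spread on both sides, so the left side tends to $q^{-|\Gamma|}\psi(F)<0$. The bound on $\rho$ follows.
\end{proof}

Next we reduce to $0/1$ matrices.

\begin{lemma}\label{lem:binary}
Let $1\le d<D(t,\eps)$. Then there are a $0/1$ matrix $B$ without zero columns, a valid inequality $c\T x\le\delta$ with $c\ge\zero$ for the $t$-th closure of $P_0=\{x\ge\zero:Bx\le\one\}$, and a point of $Q_d(P_0)$ with $c\T x>(1+\eps)\delta$.
\end{lemma}

\begin{proof}
Take $P$ with $Q_d(P)\not\subseteq(1+\eps)P^{(t)}$. Delete the coordinates fixed at zero and include the upper bounds in $A$, so that $P=\{x\ge\zero:Ax\le\one\}$. By (G2) there are $c\ge\zero$, $\delta$, and a functional $L$ as in the definition of $Q_d(P)$, such that $c\T x<\delta$ on $P^{(t)}$ and $L(c\T x)>(1+\eps)\delta$.

Let $H$ be a large integer, and give each row $b$ its own $H+d$ \emph{slots}. A \emph{copy} of variable $j$ is a choice of $\lfloor HA_{bj}\rfloor$ slots in each row $b$. The variables of $P_0$ are the copies. Its rows say that the copies using any one slot sum to at most $1$, and that the copies of any one variable sum to at most $1$. Let $\pi$ add up the copies of each variable.

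Summing the slot constraints of each row gives $\pi(P_0)\subseteq K_H:=(1+(n+d)/H)P$. If compact convex sets containing $\zero$ decrease to $K$, then their closures decrease to $K'$. Indeed, their maxima in each direction decrease to that of $K$, and the floor function is right-continuous. So $K_H^{(t)}$ decreases to $P^{(t)}$. By compactness and (G1), $c\T\pi(x)\le\delta$ is valid for $P_0^{(t)}$ when $H$ is large.

For $x\in X(P)$, the set $\pi^{-1}(x)\cap X(P_0)$ is nonempty. Let $\bar\phi(x)$ be the average of $\phi$ over it, and put $L_0(\phi)=L(\bar\phi)$. Then $L_0(1)=1$ and $L_0(c\T\pi)=L(c\T x)$. It remains to show that $\bar\phi\in C_d(P)$ for each generator $\phi$ of $C_d(P_0)$.

We may take $\phi$ to be a nonzero product of a monomial and at most $d$ row slacks. It indicates the following event: prescribed copies of the variables in a set $I$ are present, the variables in a set $J$ have no copy present, and $r_b$ prescribed slots of row $b$ are free. Here $|J|+\sum_br_b\le d$. Given $x$ with $x^I=1$, the prescribed copies are present with a probability that does not depend on $x$. Conditioned on this, the free slots of row $b$ form a uniformly random subset of the slots not used by these copies, independently for different rows. That subset has size $f_b(x)=H+d-\sum_j\lfloor HA_{bj}\rfloor x_j$. Therefore $\bar\phi$ is a nonnegative multiple of
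\[
x^I\prod_{j\in J}(1-x_j)\prod_b\prod_{i=0}^{r_b-1}(f_b(x)-i).
\]
Since $f_b\ge d$ on $P$, this lies in $C_d(P)$.
\end{proof}

We also need that a long product of weakened rows has small degree. Let $B_b$ denote row $b$ of $B$.

\begin{lemma}\label{lem:soft}
If $d\ge1$, $p_b\in[0,1]$ and $\sum_bp_b\le d/2$, then $\prod_b(1-p_bB_bx)\in C_d(P_0)$.
\end{lemma}

\begin{proof}
Partition the rows into as few groups as possible, each with $\sum p_b\le1$. Any two groups have total weight above $1$, so there are at most $d$ groups. It suffices to show that the product over one group lies in $C_1(P_0)$. As this cone is closed, we may assume $\sum p_b<1$. With $v_b=p_bB_bx$,
\[
\prod_b(1-v_b)=\Bigl(1-\sum_bv_b\Bigr)\exp\Bigl(\sum_{i\ge2}\frac1i\Bigl[\Bigl(\sum_bv_b\Bigr)^i-\sum_bv_b^i\Bigr]\Bigr).
\]
The first factor is affine and nonnegative on $P_0$. The second is a power series in $x$ with nonnegative coefficients that converges on $X(P_0)$, so it lies in $C_0(P_0)$.
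\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}(ii)]
The simplex, for which $m=1$ and every approximation has dimension $n$, shows that $E(t,\eps)\ge1$. So it suffices to prove $E(t,\eps)\ge d/108$ for every integer $1\le d<D(t,\eps)$.

Take $B$, $P_0$, $c$ and $\delta$ from Lemma~\ref{lem:binary}, and put $\alpha=1+\eps$ and $X=X(P_0)$. Let $L(\phi)=\sum_{x\in X}\nu_x\phi(x)$ be nonnegative on $C_d(P_0)$ with $L(\alpha\delta-c\T x)<0$. Let $R$ be the number of rows of $B$. We call its columns \emph{items}. First fix $\zeta>0$, and then an integer $k\ge\max\{R,2\}$, such that with $\theta=dk/12$,
\begin{equation}\label{eq:param}
L(\alpha\delta-c\T x)+\zeta|X|\alpha\delta<0,\qquad\zeta\,(81/64)^\theta\ge\max_x|\nu_x|.
\end{equation}

\medskip\noindent\emph{Step 1: The function.}
Each row of $B$ receives a \emph{grid} of $k$ \emph{blocks} with $k$ cells each. Let $\Gamma$ be the set of all cells. A \emph{pattern} $\omega$ of item $j$ chooses, in the grid of every row containing $j$, one \emph{home} block and one \emph{marked} cell in each block. Take a prime $q$ so large that the patterns can be identified with distinct elements of $\F_q\setminus\{0,1\}$.

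In each grid it uses, $\omega$ prescribes the following values. The marked cell of the home block is $\omega$, the other cells of the home block are $1$, and the other marked cells are $0$. These cells form a set $\dom\omega$ of size at most $2Rk\le2k^2$. We have:
\begin{equation}\label{eq:conflict}
\text{two distinct patterns using the same grid contradict each other within that grid.}
\end{equation}
Indeed, if their home blocks differ, each prescribes a zero in the home block of the other. If the home blocks agree, one pattern prescribes its own symbol where the other does not.

For $z\in\F_q^\Gamma$, let $\xi(z)_j$ be the number of patterns of $j$ that match $z$. By~\eqref{eq:conflict}, $\xi(z)\in X$. So $F(z)=\alpha\delta-c\T\xi(z)$ takes values in $[0,\alpha\delta]$.

\medskip\noindent\emph{Step 2: The signed measure.}
For $x\in X$ define a distribution $\mu_x$ on $\F_q^\Gamma$. Choose a home block in every grid and a marked cell in every block, uniformly and independently. This determines a pattern for each item in $\supp(x)$, and these patterns use disjoint grids. Write their prescribed values. Put $0$ in the remaining marked cells and $1$ elsewhere. Then $\xi(z)=x$. The distribution $\mu_x^+$ samples from $\mu_x$ and then flips each $1$ to $0$ independently with probability $1/k$. Put
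\[
\psi=\sum_{x\in X}(\nu_x\mu_x+\zeta\mu_x^+).
\]
By~\eqref{eq:param}, $\psi(F)<0$. We show that $\psi(Z)\ge0$ for every subcube $Z$ fixing at most $\theta k$ cells.

We may assume that $\mu_x(Z)>0$ for some $x$. Then $Z$ fixes at most one zero in each block. Let $I$ be the set of items with a pattern symbol occurring in $Z$. Call a grid \emph{open} if its row contains no item of $I$. In an open grid, $Z$ fixes only zeros and ones. Let $a_b$ be the number of zeros fixed in the open grid $b$, and let $a=\sum_ba_b$.

If $x^I=0$, then $\mu_x(Z)=0$. If $x^I=1$, the contents of the non-open grids have a distribution that does not depend on $x$, and they are independent of the choices in the open grids. An open grid $b$ agrees with $Z$ exactly when two independent events occur. First, its marks cover the fixed zeros and avoid the fixed ones. Second, if $B_bx=1$, its home block contains no fixed zero. Hence, for a constant $\gamma\ge0$,
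\begin{equation}\label{eq:profile}
\mu_x(Z)=\gamma\,x^I\prod_{b\text{ open}}\Bigl(1-\frac{a_b}{k}B_bx\Bigr).
\end{equation}

\noindent\emph{Case 1: $a\le6\theta$.} Then $\sum_ba_b/k\le d/2$. By Lemma~\ref{lem:soft}, the function~\eqref{eq:profile} lies in $C_d(P_0)$. So $\psi(Z)\ge\sum_x\nu_x\mu_x(Z)\ge0$.

\smallskip\noindent\emph{Case 2: $a>6\theta$.} Call a block \emph{good} if it lies in an open grid, contains a fixed zero, and has at most $k/2$ fixed cells. There are at least $a-2\theta>4\theta$ good blocks.

Fix $x$, and condition on all home blocks and on the marks of all blocks that are not good. This decides whether those blocks agree with $Z$ before flipping, since $Z$ tests no pattern symbol in an open grid. Suppose that $Z$ has positive conditional probability under $\mu_x$. Then those blocks agree with $Z$, the mark of each good block carries a zero, and the good blocks agree with $Z$ independently with probability $1/k$ each.

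Under $\mu_x^+$, toss the flipping coins for all cells in advance. With probability at least $(1-1/k)^{\theta k}\ge4^{-\theta}$, no cell that $Z$ fixes to $1$ is selected. Given this, the blocks that are not good still agree with $Z$. A good block agrees if its mark is on the fixed zero. It also agrees if its mark avoids all fixed cells and the cell of the fixed zero is flipped. Together these events have probability at least $3/(2k)$, independently over good blocks. Therefore
\[
\mu_x^+(Z)\ge4^{-\theta}(3/2)^{4\theta}\mu_x(Z)=(81/64)^\theta\mu_x(Z),
\]
and $\psi(Z)\ge0$ by~\eqref{eq:param}.

\medskip\noindent\emph{Step 3: The polytope.}
Define a packing polytope $P$ with a variable $x_{\omega,\tau}$ for each pattern $\omega$ and each $\tau\in V^{\dom\omega}$. Say that $(\omega,\tau)$ \emph{fits} $u$ at a cell $i\in\dom\omega$ if $\langle u_i,\tau_i\rangle$ is the value that $\omega$ prescribes there. For each grid $b$ and each assignment $u$ of vectors in $V$ to its cells, $P$ has one row. It bounds by $1$ the sum of the $x_{\omega,\tau}$ such that $\omega$ uses grid $b$ and $(\omega,\tau)$ fits $u$ at all cells of $\dom\omega$ in that grid. Thus $m=RN^{k^2}$ and $n=O(N^{2k^2})$.

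For $y\in V^\Gamma$, set $x^y_{\omega,\tau}=1$ if $\tau=y|_{\dom\omega}$, and $x^y_{\omega,\tau}=0$ otherwise. By~\eqref{eq:conflict}, $x^y\in P$. For $u\in V^\Gamma$, let $\pi_u(x)_j$ be the sum of the $x_{\omega,\tau}$ such that $\omega$ is a pattern of $j$ and $(\omega,\tau)$ fits $u$ on all of $\dom\omega$. Each $B_b\pi_u(x)$ is a partial sum of a row of $P$, so $\pi_u(P)\subseteq P_0$. By (G1), $c\T\pi_u(x)\le\delta$ is valid for $P^{(t)}$. Moreover,
\[
\alpha\delta-c\T\pi_u(x^y)=F(G(u,y)).
\]
By Lemma~\ref{lem:lift} with $r=\theta k$, every $\alpha$-approximation of $P^{(t)}$ has extension complexity at least $N^{dk^2/36-o(1)}$. Since $mn=O(N^{3k^2})$, we obtain $E(t,\eps)\ge d/108$.
\end{proof}

\section{Explicit lower bounds from cliques and parity constraints}

We now prove Theorem~\ref{thm:lower}, one term at a time. The first example merges cliques as in~\cite[Appendix~B]{EFRW26}, but spends one round per doubling instead of two. We write $x(S)=\sum_{j\in S}x_j$.

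\begin{lemma}\label{lem:clique}
For $t\ge3$ and $\eps\in(0,1)$ we have $D(t,\eps)\ge2^{t-3}\log_2(1+1/\eps)$.
\end{lemma}

\begin{proof}
Let $k=2^{t-2}$ and let $R$ be a large multiple of $k$. The items are the subsets of $[R]$ of size $R/k$. For $U\subseteq[R]$, let $S_U$ be the set of items meeting $U$. The rows of $P$ are $x(S_{\{b\}})\le1$ for $b\in[R]$, and $x_i+x_j\le1$ for all distinct items $i,j$.

We claim that $x(S_U\cup\{j\})\le1$ is valid for $P^{(r+1)}$ whenever $1\le|U|\le2^r$ and $j$ is an item. It suffices to show that the left side is below $2$ on $P^{(r)}$. For $r=0$, either $x_j<1$, or $x_j=1$ and all other coordinates vanish. For $r\ge1$, write $U=U_1\cup U_2$ with $1\le|U_1|,|U_2|\le2^{r-1}$. By induction, $x(S_U\cup\{j\})\le1+x(S_{U_2})$ on $P^{(r)}$. Again by induction, either $x(S_{U_2})<1$, or $x(S_{U_2})=1$ and all coordinates outside $S_{U_2}$ vanish. This proves the claim.

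Draw $k$ elements of $[R]$ independently to form $U$. Each item lies in $S_U$ with probability $1-(1-1/k)^k>1/2$. Averaging gives $\one\T x<2$ on $P^{(t-1)}$, and so $\one\T x\le1$ on $P^{(t)}$.

Suppose $d<(k/2)\log_2(1+1/\eps)$. Then $(1-1/k)^d\ge4^{-d/k}>1-1/\beta$ for some $\beta>1+\eps$. Define
\[
L(\phi)=\frac\beta n\sum_j\phi(e_j)-(\beta-1)\phi(\zero).
\]
We have $L(1)=1$ and $L(\one\T x)=\beta$. Generators with $I\ne\emptyset$ vanish at $\zero$, so $L$ is nonnegative on them. A product of at most $d$ row slacks equals $1$ at $\zero$. As $R\to\infty$, it equals $1$ on at least a $(1-1/k)^d-o(1)$ fraction of the unit vectors. So for large $R$ we have $L\ge0$ on $C_d(P)$, and $Q_d(P)\not\subseteq(1+\eps)P^{(t)}$.
\end{proof}

The second example uses a consequence of the theorem of Grigoriev~\cite{Gri01} and Schoenebeck~\cite{Sch08} on random parity constraints. There are constants $\beta>0$ and $\Delta\in\Z_{\ge1}$ such that, for all large $v$, there is a system of $M=\Delta v$ equations over $\F_2$ in $v$ unknowns, with three distinct unknowns per equation, that has the following properties.
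\begin{itemize}
\item Every assignment violates at least $\beta M$ equations.
\item Some signed measure $\psi$ on $\F_2^v$ of total mass $1$ is nonnegative on all subcubes fixing at most $\beta M$ coordinates, and gives mass $1$ to the solution set of each equation.
\end{itemize}

\begin{lemma}\label{lem:parity}
There is an absolute constant $\eps_0>0$ such that $E(t,\eps)\ge\beta(t-1)/(24\eps)$ for all $t\ge2$ and $\eps\le\eps_0$.
\end{lemma}

\begin{proof}
Let $M$ be the largest multiple of $\Delta$ with $\eps M\le t-1$. If $\eps_0$ is small enough, a system as above exists, $M\ge(t-1)/(2\eps)$, and $\beta M\ge t-1$. We take $q=2$ and $\Gamma=[v]$.

The polytope $P$ has a variable $x_{a,\tau}$ for each equation $a$ and each assignment $\tau$ of vectors in $V$ to its three unknowns. Its rows are $\sum_\tau x_{a,\tau}\le1$ for each $a$, and
\begin{equation}\label{eq:pair}
\sum_{\tau:\langle u_i,\tau_i\rangle=0}x_{a,\tau}+\sum_{\tau:\langle u_i,\tau_i\rangle=1}x_{a',\tau}\le1
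\end{equation}
for each ordered pair $a\ne a'$, each unknown $i$ they share, and each $u_i\in V$. Thus $mn=O(N^4)$. Every $y\in V^\Gamma$ gives an integer point $x^y$, which selects the restriction of $y$ in each equation.

Fix $u\in V^\Gamma$. Call $x_{a,\tau}$ \emph{satisfying} if the bits $\langle u_i,\tau_i\rangle$ satisfy $a$, and let $s_a$ be the sum of the satisfying variables of $a$. We claim that, if every assignment violates at least $p\ge1$ equations of a set $U$, then
\begin{equation}\label{eq:violate}
\sum_{a\in U}s_a\le|U|-p\quad\text{is valid for }P^{(p+1)}.
\end{equation}

Let $p=1$. Some subset $W\subseteq U$ adds up to the equation $0=1$. Pair up the occurrences of each unknown in $W$, order each pair, and add the corresponding rows~\eqref{eq:pair}. Let $f_a$ count the pairs in which $a$ comes first, and let $b_a\in\{0,1\}$ be the right-hand side of $a$. Each satisfying variable of $a\in W$ has a coefficient congruent to $f_a+b_a$ modulo $2$. Drop the other variables, and add $f_a+b_a$ times the inequality $s_a\le1$ for each $a\in W$. The result is valid for $P$, has even coefficients, and has the odd right-hand side $\sum_{a\in W}(2f_a+b_a)$.

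Suppose $x\in P$ has $s_a=1$ for all $a\in W$. Then the dropped variables vanish. Each row~\eqref{eq:pair} that we used is tight, since its left side and that of the row with $a,a'$ exchanged add up to $2$. So the derived inequality is tight at $x$, and halving and rounding it cuts off $x$. Hence $\sum_{a\in W}s_a<|W|$ on $P'$. One more round gives~\eqref{eq:violate} for $W$, and therefore for $U$.

For $p\ge2$, apply the induction hypothesis to all sets $U\setminus\{a\}$ and average. On $P^{(p)}$ this gives
\[
\sum_{a\in U}s_a\le\frac{|U|(|U|-p)}{|U|-1}<|U|-p+1.
\]
Rounding proves~\eqref{eq:violate}.

Now take all $M$ equations and $p=t-1$. Let $F(z)$ be $(1+\eps)(M-p)$ minus the number of equations that $z$ satisfies. Then $F\ge0$, $\psi(F)=\eps M-(1+\eps)p<0$, and
\[
(1+\eps)(M-p)-\sum_as_a(x^y)=F(G(u,y)).
\]
By Lemma~\ref{lem:lift}, every $(1+\eps)$-approximation of $P^{(t)}$ has extension complexity at least $N^{\beta M/3-o(1)}$. Hence $E(t,\eps)\ge\beta M/12$.
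\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $t\ge3$, Lemma~\ref{lem:clique} and Theorem~\ref{thm:char}(ii) give $E(t,\eps)=\Omega(2^t\log(1+1/\eps))$. For $t\le2$ this term is $O(1/\eps)$. So it remains to prove $E(t,\eps)=\Omega(t/\eps)$.

If $\eps>\eps_0$, this follows from the bound just obtained and from $E(t,\eps)\ge1$. If $\eps\le\eps_0$ and $t\ge2$, it is Lemma~\ref{lem:parity}. For $t=1$ we argue as in~\cite{EFRW26}. The first closure of the fractional matching polytope of the complete graph on $v$ vertices is the matching polytope, and here $mn\le v^3$. Sinha~\cite[Theorem~1.2]{Sin18} proved that, for $2/v\le\eps\le1$, its $(1+\eps)$-approximations have extension complexity at least $\binom{v}{\alpha_0/\eps}$, with an absolute constant $\alpha_0>0$. Letting $v\to\infty$ gives $E(1,\eps)=\Omega(1/\eps)$.
\end{proof}

We conclude with two remarks. The lower bounds hold for fixed $t$ and $\eps$ as $n\to\infty$, so they are consistent with the quasi-polynomial bound $\xc(P)+n^{O(t/\eps\cdot\log n)}$ of~\cite[Theorem~4]{EFRW26}. The growth of $\sup_t2^{-t}D(t,\eps)$ as $\eps\to0$ remains open. Lemmas~\ref{lem:degree} and~\ref{lem:clique} place it between $\Omega(\log(1/\eps))$ and $O(\eps^{-5/6})$.

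\end{document}
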